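# A Short Proof of Consistency for the Unbalanced Panel Estimator of the Stochastic Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Korajczyk (2018) estimate the stochastic discount factor (SDF) of an exact factor pricing model from short time blocks of individual stock returns. We give a short, self-contained proof of their main theorem, the consistency of this estimator for gross and for excess returns. Each block statistic is a linear function of one cross-sectional Gram matrix, and the bias correction is exact at the limit of that matrix. Thus no error term has to be expanded, and one calculation covers both types of returns. We take the assumptions in the form used by the original proof: cross-sectional errors vanish in mean square across blocks, and the regularity condition on factors covers the matrix inverses in the estimator. An example shows that the theorem fails if this condition covers only globally continuous functions.

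JEL classification codes: C13, C58, G12

Keywords: stochastic discount factor, unbalanced panel, bias correction, Gram matrix

## 1 Introduction

When expected returns are linear in factor loadings, assets are priced by a stochastic discount factor (SDF) that is linear in the factors. Individual stocks supply thousands of pricing restrictions on its coefficients, but most stocks have short histories. Kim and Korajczyk (2018), henceforth KK, therefore cut the sample into blocks of fixed length, remove the contribution of residual variance in each block, and average. Their main result, Theorem 2.2, states that this procedure recovers the SDF.[1]

The original proof rests on nine lemmas (A.1 and A.9–A.16). It derives a formula for the error of the residual variance estimator, expands four block statistics separately, and bounds the four remainders, three of them through Kronecker products. It then identifies the limit with the help of three partitioned inverses.

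This note replaces those calculations with three observations. First, the block statistics are linear in the Gram matrix of the constant, the loadings and the residuals. It is therefore enough to evaluate them at the limit of that matrix, where there is no remainder. Second, the two excess return statistics are submatrices of the gross return statistic with the riskless return set to zero, so they need no separate analysis. Third, the limiting equations reduce to the pricing equations, which the true coefficients satisfy by substitution.

Several ingredients are borrowed. The matrix $\Lambda$ below and the use of the Cauchy–Schwarz inequality across blocks are from KK (equation (A.6) and Lemma A.9). Checking an estimator at population moments is the idea of consistency in Fisher (1922). Corrections for residual variance in short panels go back to Litzenberger and Ramaswamy (1979) and Shanken (1992). KK take theirs from Kim and Skoulakis (2018), and the Hadamard product identity behind it is that of Hartley et al. (1969) and Rao (1970). Dobriban and Su (2018) study when the required inverse exists. Our proof invokes no result from these papers.

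Section 2 describes the economy and the estimator, states the theorem, and discusses the condition on factors. Section 3 concludes. The Appendix contains the proofs.

[1] Numbering and comparisons refer to the version of November 14, 2018, which contains the only proof we know. We have not examined the text of the journal version, Kim and Korajczyk (2024).

## 2 Economy

There are $T=B\tau$ periods, divided into $B$ blocks of fixed length $\tau$. Block $b$ has $N_b$ assets, whose $(N_b\times\tau)$ matrix of returns is

$$Y_b=r\,\mathbf 1_{N_b}\mathbf 1_\tau'+L_b(\lambda_f-\mu_f)\mathbf 1_\tau'+L_bF_b'+E_b. \tag{2.1}$$

Here $L_b$ is the $(N_b\times K)$ matrix of loadings, $E_b$ holds the residuals, and the rows of the $(\tau\times K)$ matrix $F_b$ are the observed factors $f_t'$. The factors have mean $\mu_f$, variance $\Sigma_f$ and risk premia $\lambda_f$, and need not be traded. For gross returns, $r$ is the riskless gross return $\lambda_0$. For excess returns, $r=0$.

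The SDFs in the two cases are $m_t=\delta_0+f_t'\delta_f$ and $m_{e,t}=1+f_t'\delta_e$, where

$$\delta_0=\frac{1+\mu_f'\Sigma_f^{-1}\lambda_f}{\lambda_0},\qquad \delta_f=-\frac{\Sigma_f^{-1}\lambda_f}{\lambda_0},\qquad \delta_e=-M^{-1}\lambda_f,\qquad M=\Sigma_f+\lambda_f\mu_f'. \tag{2.2}$$

As in KK, these definitions presuppose that $\lambda_0\neq0$ and, for excess returns, that $M$ is invertible. Let $\delta=(\delta_0,\delta_f')'$.

We write $\langle a_b\rangle=\frac1B\sum_{b=1}^Ba_b$ for an average over blocks, $\|\cdot\|$ for the Frobenius norm, $\odot$ for the entrywise product, and $\iota$ for a conformable vector $(1,0,\dots,0)'$. The operator $\operatorname{diag}$ extracts the diagonal of a matrix, and $\operatorname{Diag}$ turns a vector into a diagonal matrix. All limits are taken as the cross sections and $T$ grow together.

### 2.1 Unbalanced Panel Estimator

From the factors, form

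$$X_b=[\mathbf 1_\tau\ \ F_b],\qquad Q_b=\frac{X_b'X_b}{\tau},\qquad Q=\langle Q_b\rangle,\qquad H_b=I_\tau-X_b(X_b'X_b)^{-1}X_b'.$$

From the returns, form the cross-sectional moments $S_b=Y_b'Y_b/N_b$ and $y_b=Y_b'\mathbf 1_{N_b}/N_b$. The residual variance estimator and the block statistics are

$$\widehat V_b=\operatorname{Diag}\big((H_b\odot H_b)^{-1}\operatorname{diag}(H_bS_bH_b)\big), \tag{2.3}$$

$$d_b=Q_b^{-1}\,\frac{X_b'(S_b-\widehat V_b)X_b}{\tau^2},\qquad u_b=\frac{X_b'y_b}{\tau}. \tag{2.4}$$

Set $\widehat D=Q\langle d_b\rangle$ and $\widehat U=\langle u_b\rangle$. With gross returns, the estimator is $\widehat\delta=\widehat D^{-1}\widehat U$. With excess returns, it is $\widehat\delta_e=-\widehat D_e^{-1}\widehat U_e$, where

$$[\,\widehat U_e\ \ \widehat D_e\,]=\text{the last }K\text{ rows of }\widehat D \tag{2.5}$$

and $\widehat U_e$ is a single column.

KK define $\widehat U_e$ and $\widehat D_e$ by separate formulas, their (2.26) and (2.27), which agree with (2.5). Indeed, their $u_{e,[b]}$ and $d_{e,[b]}$ are $d_b$ with its rightmost factor $X_b$ replaced by $\mathbf 1_\tau$ and by $F_b$, so $d_b=[u_{e,[b]}\ \ d_{e,[b]}]$. The matrix by which they premultiply the block averages consists of the last $K$ rows of $Q$.

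Let $\mathcal F\subset\mathbb R^{\tau\times K}$ be the open set of values of $F_b$ for which $Q_b$ and $H_b\odot H_b$ are invertible. The definition of the estimator presupposes that every $F_b$ lies in $\mathcal F$.

### 2.2 Consistency

We use the following parts of KK's Assumptions 1, 4 and 5, respectively.

**Assumption 1.** *The matrices*

$$V=\begin{bmatrix}1&\mu_f'\\ \mu_f&\Sigma_f+\mu_f\mu_f'\end{bmatrix},\qquad W=\begin{bmatrix}1&\mu_\beta'\\ \mu_\beta&V_\beta\end{bmatrix}$$

*are positive definite, and $Q\xrightarrow{p}V$.*

The constants $\mu_\beta$ and $V_\beta$ are the limiting first and second moments of the loadings. Positive definiteness of $V$ and $W$ is equivalent to that of $\Sigma_f$ and $\Sigma_\beta=V_\beta-\mu_\beta\mu_\beta'$.

**Assumption 2.** *There are diagonal $(\tau\times\tau)$ matrices $V_{e,b}$ such that $\langle\|\varepsilon_b\|^2\rangle\xrightarrow{p}0$ when $\varepsilon_b$ is any one of*

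$$\frac{L_b'\mathbf 1_{N_b}}{N_b}-\mu_\beta,\qquad \frac{L_b'L_b}{N_b}-V_\beta,\qquad \frac{E_b'\mathbf 1_{N_b}}{N_b},\qquad \frac{E_b'L_b}{N_b},\qquad \frac{E_b'E_b}{N_b}-V_{e,b}.$$

This is KK's Assumption 4(iii) as written out in their (A.28) and (A.29).[2] The five errors are the blocks of a single matrix. Define

$$Z_b=[\mathbf 1_{N_b}\ \ L_b\ \ E_b],\qquad \Gamma_b=\frac{Z_b'Z_b}{N_b},\qquad \Gamma_b^0=\begin{bmatrix}W&0\\0&V_{e,b}\end{bmatrix}.$$

Then Assumption 2 says exactly that

$$\rho:=\big\langle\|\Gamma_b-\Gamma_b^0\|^2\big\rangle^{1/2}\xrightarrow{p}0. \tag{2.6}$$

**Assumption 3.** *For every continuous $g:\mathcal F\to[0,\infty)$, we have $\langle g(F_b)\rangle=O_p(1)$.*

KK print the domain of $g$ as $\mathbb R^{\tau\times K}$. However, they apply the assumption to the coefficients in their (A.35), (A.42) and (A.45), which contain $Q_b^{-1}$ and $(H_b\odot H_b)^{-1}$ and are defined only on $\mathcal F$. We state it in the form they apply. Section 2.3 shows that the distinction matters.

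**Theorem 2.1** (KK, Theorem 2.2). *Under Assumptions 1–3, $\widehat\delta$ and $\widehat\delta_e$ exist with probability tending to one, $\widehat\delta\xrightarrow{p}\delta$, and $\widehat\delta_e\xrightarrow{p}\delta_e$. Consequently, for each $t$,*

$$\widehat m_t=\widehat\delta_0+f_t'\widehat\delta_f\xrightarrow{p}m_t,\qquad \widehat m_{e,t}=1+f_t'\widehat\delta_e\xrightarrow{p}m_{e,t}.$$

To see why the theorem holds, suppose that $\Gamma_b=\Gamma_b^0$. Then $S_b$ is a factor component plus a diagonal matrix. The map (2.3) sends the first to zero and leaves the second unchanged, so $S_b-\widehat V_b$ is precisely the factor component. Because the statistics are linear in $\Gamma_b$, their actual averages differ from these ideal ones by $O_p(\rho)$.

The proof uses Assumption 3 for just one function $g$ for each type of return. It places no restriction on the relative growth of $N_b$ and $T$, and it does not need KK's bound on the eigenvalues of $V_{e,b}$. It also separates cross-sectional error from time-series error.

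**Corollary 2.1.** *Let $[\lambda_T\ \ M_T]=[\lambda_f-\mu_f\ \ \ I_K]\,Q$, where $\lambda_T$ is a single column. Under Assumptions 1–3,*

$$\widehat\delta=Q^{-1}V\delta+O_p(\rho),\qquad \widehat\delta_e=-M_T^{-1}\lambda_T+O_p(\rho).$$

The leading terms depend on the data only through the factors. When the factors are traded excess returns, so that $\lambda_f=\mu_f$, the quantities $\lambda_T$ and $M_T$ are their first and second sample moments. Then $\widehat\delta_e$ is within $O_p(\rho)$ of the estimator that uses factor data alone.

[2] The display in their Assumption 4(iii) omits the sum over $b$ and has $N$ for $N_b$ in one denominator. Their accompanying text describes an average over blocks, and their proof uses the version given here.

### 2.3 Nearly Singular Blocks

A factor that barely moves within a block makes $Q_b^{-1}$ large. Functions that are continuous on all of $\mathbb R^{\tau\times K}$ cannot detect this.

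**Proposition 2.1.** *There is an economy with one bounded factor and with every $F_b\in\mathcal F$ in which Assumptions 1 and 2 hold, $\langle g(F_b)\rangle$ has a finite limit for every $g$ continuous on $\mathbb R^{\tau\times K}$, and $\widehat m_t$ is not consistent.*

Hence no proof of the theorem can manage with globally continuous $g$ alone. The proposition serves only to justify our statement of Assumption 3, and the proof of Theorem 2.1 does not use it.

## 3 Conclusion

The block statistics of Kim and Korajczyk are linear in a cross-sectional Gram matrix and free of bias at its limit. Given the control of nearly singular blocks that the original proof also uses, these two facts and one inequality yield consistency for gross and excess returns together.

## Appendix: Proofs

**Proof of Theorem 2.1**

*Step 1: Linearity.* Put

$$\Lambda=\begin{bmatrix}r&0\\ \lambda_f-\mu_f&I_K\end{bmatrix},\qquad A_b=[\,X_b\Lambda'\ \ \ I_\tau\,].$$

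Then (2.1) reads $Y_b=Z_bA_b'$. Since $\mathbf 1_{N_b}=Z_b\iota$,

$$S_b=A_b\Gamma_bA_b',\qquad y_b=A_b\Gamma_b\iota. \tag{A.1}$$

Given $F_b$, formulas (2.3) and (2.4) are linear in $(S_b,y_b)$. Composing them with (A.1) gives $[d_b\ \ u_b]=\Phi_{F_b}(\Gamma_b)$, where $\Phi_F$ is a linear map between matrix spaces of fixed dimensions whose coefficients are continuous functions of $F\in\mathcal F$. Let $g(F)$ be the sum of the squares of these coefficients. The Cauchy–Schwarz inequality and Assumption 3 give

$$\big\|\big\langle\Phi_{F_b}(\Gamma_b)-\Phi_{F_b}(\Gamma_b^0)\big\rangle\big\|\le\big\langle g(F_b)^{1/2}\,\|\Gamma_b-\Gamma_b^0\|\big\rangle\le\langle g(F_b)\rangle^{1/2}\rho=O_p(\rho). \tag{A.2}$$

*Step 2: Evaluation at $\Gamma_b^0$.* Write $G=\Lambda'W\Lambda$. With $\Gamma_b^0$ in place of $\Gamma_b$, (A.1) becomes

$$S_b=X_bGX_b'+V_{e,b},\qquad y_b=X_b\Lambda'W\iota.$$

Since $H_b$ is symmetric, $H_bX_b=0$, and $V_{e,b}$ is diagonal, the $i$-th diagonal entry of $H_bS_bH_b$ is $\sum_j(H_b)_{ij}^2(V_{e,b})_{jj}$. In other words, $\operatorname{diag}(H_bS_bH_b)=(H_b\odot H_b)\operatorname{diag}(V_{e,b})$. So (2.3) returns $V_{e,b}$, and (2.4) gives

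$$\Phi_{F_b}(\Gamma_b^0)=[\,GQ_b\ \ \ Q_b\Lambda'W\iota\,].$$

Averaging over $b$ and using (A.2) and $Q=O_p(1)$, we obtain

$$\widehat D=(\Lambda Q)'W(\Lambda Q)+O_p(\rho),\qquad \widehat U=(\Lambda Q)'W\iota+O_p(\rho). \tag{A.3}$$

*Step 3: Pricing.* By (2.6) and Assumption 1, $\widehat D\xrightarrow{p}J'WJ$ and $\widehat U\xrightarrow{p}J'W\iota$, where

$$J=\Lambda V=\begin{bmatrix}r&r\mu_f'\\ \lambda_f&M\end{bmatrix}.$$

For gross returns, $\det\Lambda=\lambda_0\ne0$, so $J$ is invertible and $\widehat\delta\xrightarrow{p}J^{-1}\iota$. By (2.2), $\delta_0+\mu_f'\delta_f=1/\lambda_0$ and $\Sigma_f\delta_f=-\lambda_f/\lambda_0$. Hence

$$J\delta=\begin{bmatrix}\lambda_0(\delta_0+\mu_f'\delta_f)\\ \lambda_f(\delta_0+\mu_f'\delta_f)+\Sigma_f\delta_f\end{bmatrix}=\iota,$$

and the limit is $\delta$.

For excess returns, the first row of $J$ is zero, so (2.5) gives $[\widehat U_e\ \ \widehat D_e]\xrightarrow{p}M'V_\beta[\lambda_f\ \ M]$. Both $M$ and $V_\beta$ are invertible, so $\widehat\delta_e\xrightarrow{p}-M^{-1}\lambda_f=\delta_e$.

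In each case the matrix being inverted has an invertible limit, so the estimator exists with probability tending to one. The limits of $\widehat m_t$ and $\widehat m_{e,t}$ follow because $f_t=O_p(1)$. □

**Proof of Corollary 2.1** The solution of a linear system is a Lipschitz function of its coefficients near an invertible system. Dropping the remainders in (A.3) therefore changes either estimator by $O_p(\rho)$. The algebra of Step 3, with $\Lambda Q$ in place of $J$, then gives $(\Lambda Q)^{-1}\iota$ for gross returns and $-M_T^{-1}\lambda_T$ for excess returns. The former equals $Q^{-1}V\delta$ because $\iota=\Lambda V\delta$. □

**Proof of Proposition 2.1** Take $K=1$, $\tau=6$, $\lambda_0=1$ and $\mu_f=\lambda_f=0$, so that $m_t=1$. Each block has $N=2B$ assets with loadings $\ell=(1,-1,\dots,1,-1)'$. Let $w_b$ be uniform on $(0,1)$ and let $\sigma_b,\eta_b$ be fair random signs, all independent. With $z=(1,1,1,-1,-1,-1)'$ and $s_b=\sigma_bw_b^2$, set

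$$F_b=s_bz,\qquad E_b=\eta_b\,\iota z'.$$

Only the first asset has a residual. It has mean zero and is independent of the factor.

We first check the hypotheses. Here $Q_b=\operatorname{Diag}(1,s_b^2)$ and $q:=\langle s_b^2\rangle\xrightarrow{p}1/5=\Sigma_f$, so Assumption 1 holds with $W=I_2$. Assumption 2 holds with $V_{e,b}=0$, since every entry of the five errors is at most $1/N$ in absolute value. The matrix $H_b\odot H_b$ is block diagonal with two invertible blocks $\frac13I_3+\frac19\mathbf 1_3\mathbf 1_3'$, so $F_b\in\mathcal F$. The $F_b$ are bounded and i.i.d., so $\langle g(F_b)\rangle$ converges almost surely to a finite limit for each $g$ continuous on $\mathbb R^6$.

Gross returns are $Y_b=[\mathbf 1_N\ \ c_b]X_b'$ with $c_b=\ell+(\eta_b/s_b)\iota$. Hence $\widehat V_b=0$ and

$$d_b=\begin{bmatrix}1&a_bs_b^2\\ a_b&h_b\end{bmatrix},\qquad u_b=\begin{bmatrix}1\\ a_bs_b^2\end{bmatrix},\qquad a_b=\frac{\eta_b}{Ns_b},\qquad h_b=\frac{\|s_b\ell+\eta_b\iota\|^2}{N}\le4.$$

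The second row of $\widehat D\widehat\delta=\widehat U$ is

$$q\big(\langle a_b\rangle\widehat\delta_0+\langle h_b\rangle\widehat\delta_f\big)=\langle a_bs_b^2\rangle,$$

and its right side is at most $1/N$ in absolute value. Suppose that $\widehat m_1=\widehat\delta_0+s_1\widehat\delta_f$ and $\widehat m_4=\widehat\delta_0-s_1\widehat\delta_f$ both converge in probability to $1$. Then $\widehat\delta\xrightarrow{p}(1,0)'$, and the last display forces $\langle a_b\rangle\xrightarrow{p}0$.

However, $\langle a_b\rangle=(2B^2)^{-1}\sum_b\eta_b/s_b$. With probability $1-(1-1/B)^B\ge1/2$, some block has $w_b\le1/B$, that is, $1/|s_b|\ge B^2$. On this event, take the first such block, and condition on $s_1,\dots,s_B$ and on the signs $\eta$ of all other blocks. At least one of the two values of the remaining sign makes $|\sum_b\eta_b/s_b|\ge B^2$. Therefore $\Pr(|\langle a_b\rangle|\ge1/2)\ge1/4$ for every $B$, a contradiction. □
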